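# Weighted Matroid Intersection with a Nearly Linear Expected Number of Real Operations

Claude

*Autonomous unpublished manuscript*

Let $M_1=(S,\mathcal I_1)$ and $M_2=(S,\mathcal I_2)$ be matroids on $n$ elements, let $s$ be a real weighting of $S$, and let $k$ be given. We look for a heaviest common independent set of size $k$. Call an addition, subtraction or comparison of two reals a *real operation*, and suppose that nothing else may be done with the weights. How many real operations are needed?

For one matroid it suffices to sort. For two, Frank [9] finds an optimal set with $O(kn^2)$ real operations, together with a splitting $s=s_1+s_2$ for which the set is a greedy optimum in each matroid separately. Two sorts verify such a splitting. This note shows that finding it takes little more. We give a randomized algorithm which never errs and which finds the set and the splitting with an expected number $O(n\log^6 n)$ of real operations. Even for $k=1$, at least $n/2$ may be needed. The remaining work, consisting of oracle calls and integer computations, is polynomial; we claim no improvement in that part.

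The published bounds known to us are at least quadratic when $k$ is proportional to $n$. This is so for the faster augmenting path methods [3] and for the rounding methods [10, 12]. The decision trees of [4, 14], which apply to arbitrary set families, use about $n^2$ comparisons and do not count additions. Scaling algorithms, such as the recent one in [8], need integer weights and depend on their size.

We also show that the bound depends on having only two matroids and only one cardinality. An algorithm that never errs needs $\Omega(n^2/\log n)$ real operations for three matroids. For two, it needs $\Omega(n^{7/6}/\log n)$ if, like Frank's, it finds an optimal set for every $k$.

The idea is that a splitting of rounded weights cuts both matroids into blocks, after which $s$ matters only through its sums around the cycles of a graph formed by the blocks. Rounding in order to fix constraints is due to Tardos [19], and was carried over to submodular flows in [12]. There a round handles all the weights and may fix only one constraint. Here a random spanning forest, and a recursion on the largest weights, make the cost of a round nearly proportional to what it achieves.

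We work with polymatroids, which will be needed to recover the splitting; see [11, 18] for the standard facts. Logarithms are binary, $n\ge 4$, and $\|w\|=\max|w(x)|$. For an integer valued submodular function $b$ on $S$ with $b(\emptyset)=0$, the *base polytope* is
$$P=\{p\in\mathbb R^S:\ p(X)\le b(X)\text{ for } X\subseteq S,\ p(S)=b(S)\}.$$
Put $f(u)=\max\{up:p\in P\}$. Write $\wedge$ and $\vee$ for the pointwise minimum and maximum.

**LEMMA 1.** *A point $p\in P$ is $u$-maximal if and only if $p(Z)=b(Z)$ for every set $Z=\{x:u(x)\ge t\}$. For all weightings $u,v$ and every constant $c$,*
$$f((u+c)\wedge v)+f(u\vee(v-c))\le f(u)+f(v).\tag{1}$$

*Proof.* The first statement is Edmonds' greedy theorem [7]. It gives $f(u)=\int_0^\infty b(\{u\ge t\})\,dt$ for $u\geq0$. Now (1) follows from the submodularity of $b$ and from $f(u+c)=f(u)+c\,b(S)$. □

Let $P_1,P_2$ be intersecting base polytopes, with functions $b_i$ and $f_i$. By linear programming duality,
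$$\max\{wp:p\in P_1\cap P_2\}=\min\{f_1(w_1)+f_2(w_2):w_1+w_2=w\}.$$
A pair attaining the minimum is an *optimal splitting* of $w$. For any such pair, every $w$-maximal point of $P_1\cap P_2$ is $w_i$-maximal in $P_i$.

For integer $w$, an integer $w$-maximal point and an optimal splitting can be found in polynomial time from oracles for the values of $b_1,b_2$ ([6]; [18, Chaps. 45, 47]). We call this the *integer routine*. For matroids one may use the algorithm of [9].

The next lemma is a proximity statement of a familiar kind [16]. The *spread* of a weighting is its largest value minus its smallest.

**LEMMA 2.** *Let $(u_1,u_2)$ be an optimal splitting of $w$. Any weighting $w'$ has an optimal splitting $(v_1,v_2)$ such that both $v_i-u_i$ have spread at most $\sum_x|w'(x)-w(x)|$.*

*Proof.* Changing one weight at a time, we may assume that $w'-w$ is $\eta$ at one element $x$ and zero elsewhere. Let $J$ be the interval with ends $0$ and $-\eta$. Take an optimal splitting $(v_1,v_2)$ of $w'$. Since $b_1(S)=b_2(S)$, a constant may be moved between $v_1$ and $v_2$, so assume $v_1(x)=u_1(x)$. Write $v_1=u_1+g$ and $v_2=u_2-h$. Then $g=h$ outside $x$, while $g(x)=0$ and $h(x)=-\eta$.

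Let $c=\max J$, $g'=g\wedge c$ and $h'=h\wedge c$. Then $g'-h'=w'-w$. Hence $(u_1+g',u_2-h')$ splits $w'$, and $(v_1-g',v_2+h')$ splits $w$. By (1),
$$f_1(u_1+g')+f_1(v_1-g')\le f_1(u_1)+f_1(v_1),$$
$$f_2(u_2-h')+f_2(v_2+h')\le f_2(u_2)+f_2(v_2).$$
So both new splittings are optimal, and we may replace $g,h$ by $g',h'$. Repeat the argument with $c=\min J$ and with $\vee$ for $\wedge$. Afterwards all values of $g$ and $h$ lie in $J$. □

Let $H$ be a loopless graph with edge set $S$, and let $F$ be a spanning (that is, maximal) forest. For $x\notin F$ let $C(F,x)$ be the cycle in $F+x$. For $A\subseteq S$ put
$$A^F=\{x\notin F:\ C(F,x)\cap A\neq\emptyset\}.$$

We use a theorem of Abraham and Neiman [1]. In a simple graph with $m$ edges of positive lengths $\ell(e)$, one can find in polynomial time a spanning forest $F$ with
$$\sum_e d_F(e)/\ell(e)=O(m\log m\log\log m),$$
where $d_F(e)$ is the distance in $F$ between the ends of $e$. The passage from such a bound to the following one goes back to Räcke [17]; see also [2].

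**LEMMA 3.** *There is a number $\rho=O(\log n\log\log n)$, $\rho\ge1$, such that one can draw in polynomial time a random spanning forest $F$ of $H$ with $\mathbb E|A^F|\le\rho|A|$ for every $A\subseteq S$.*

*Proof.* Given positive lengths $\ell$, replace each edge $x$ by $\lceil n\ell(x)/\ell(S)\rceil$ parallel paths, each made of two edges of length $\ell(x)/2$. The new graph is simple and has at most $4n$ edges. Apply the quoted theorem, and let $F$ consist of those $x$ for which one of the paths is taken entirely. Then $F$ is a spanning forest of $H$, and $\sum_x d_F(x)=O(\log n\log\log n)\,\ell(S)$. Writing $c_F(y)=|\{y\}^F|$, we get
$$\sum_y\ell(y)c_F(y)=\sum_{x\notin F}\ell(C(F,x))\le\rho_0\,\ell(S),\qquad \rho_0=O(\log n\log\log n).$$

Start with $\ell\equiv1$. Find such a forest, multiply each $\ell(y)$ by $1+c_F(y)/n$, and repeat until there are $n$ forests. At the end $\ell(S)\le ne^{\rho_0}$. Since $1+t\ge2^t$ on $[0,1]$, the average of $c_F(y)$ over the forests is at most $\log\ell(y)\le\log n+2\rho_0$. Choose one of the forests uniformly, and use $|A^F|\le\sum_{y\in A}c_F(y)$. □

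We turn to the algorithm, which maximizes $s$ over $P_1\cap P_2$. It keeps two chains $\mathcal C_1,\mathcal C_2$ of subsets of $S$. Both start as $\{\emptyset,S\}$ and only grow. The differences of consecutive members of $\mathcal C_i$ are its *blocks*. Let
$$Q_i=\{p\in P_i:\ p(C)=b_i(C)\text{ for all } C\in\mathcal C_i\}.$$
This is again a base polytope. It is the product, over the blocks $C'-C$, of the base polytopes of the functions $X\mapsto b_i(C\cup X)-b_i(C)$. We shall maintain:

$(*)$ *Every $s$-maximal point of $P_1\cap P_2$ lies in $Q_1\cap Q_2$.*

Define a bipartite graph $H$ whose two vertex classes are the blocks of $\mathcal C_1$ and the blocks of $\mathcal C_2$. An element $x$ is an edge joining the blocks $X_1(x)$ and $X_2(x)$ that contain it. Call a weighting $t$ *trivial* if
$$t(x)=\pi(X_1(x))-\pi(X_2(x))$$
for some function $\pi$ on the vertices. In that case $tp$ is constant on $Q_1\cap Q_2$. Put
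$$[w]=\min\{\|w-t\|:\ t\text{ trivial}\}.$$
This is a seminorm, and it never increases as the chains grow. Our aim is to reach $[s]=0$.

For a spanning forest $F$ of $H$, let $w^F$ be the unique weighting that vanishes on $F$ and differs from $w$ by a trivial one. For $x\notin F$, the value $w^F(x)$ is the alternating sum of $w$ around $C(F,x)$. Thus $w\mapsto w^F$ is linear and annihilates the trivial weightings, and
$$\|w^F\|\le n[w].\tag{2}$$

If $w$ vanishes outside a known set $A$, then $w^F$ vanishes outside $A^F$ and can be computed with $|A|+2|A^F|$ real operations. Indeed, determine $\pi$ by walking along $F$, starting from $0$ in each tree. Only the edges in $A$ change its value. Each entry of $w^F$ on $A^F$ then takes two operations.

The chains are changed by a single procedure, which uses no real operation.

*Refine$(z)$, where $z$ is an integer weighting.* By the integer routine, find an optimal splitting $(u_1,u_2)$ of $z$ for $Q_1,Q_2$. Sort every block $C'-C$ of $\mathcal C_i$ by decreasing $u_i$. Wherever two consecutive values differ by more than $n$, add $C\cup Z$ to $\mathcal C_i$, where $Z$ is the part of the block above the gap.

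**CLAIM 1.** *If $[s-\varepsilon z]\le\varepsilon$ for some $\varepsilon>0$, then Refine$(z)$ preserves $(*)$. Afterwards $[z]\le n(n-1)$.*

*Proof.* There is a weighting $w'$ such that $\|w'-z\|\le1$ and $s-\varepsilon w'$ is trivial. Let $p$ be $s$-maximal in $P_1\cap P_2$. By $(*)$ it is $w'$-maximal in $Q_1\cap Q_2$. Apply Lemma 2 to $Q_1,Q_2$. We obtain weightings $v_i$ such that $p$ is $v_i$-maximal in $Q_i$ and $v_i-u_i$ has spread at most $n$.

For each set $Z$ chosen by the procedure, $v_i$ is therefore strictly larger on $Z$ than on the rest of its block. Lemma 1, applied to that block, gives $p(Z)=b_i(C\cup Z)-b_i(C)$. Hence $p(C\cup Z)=b_i(C\cup Z)$, which proves $(*)$.

On each new block, $u_i$ is within $n(n-1)/2$ of a constant. This gives the bound on $[z]$. □

The main procedure is *Reduce$(d,w,\tau)$*. Here $d\ge0$ is an integer, called the *level*. The weighting $w$ is given by its values on a set $A$ with $|A|<2^d$, and is zero elsewhere. The real number $\tau\ge0$ must satisfy
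$$[s-w]\le\tau.\tag{3}$$
The procedure is to enlarge the chains until
$$[s]\le4n^2\tau.\tag{4}$$

For $d=0$ we have $w=0$, and nothing is done. For $d\ge1$ the procedure works in *rounds*, all with the same $w$ and $\tau$. Let $R$ be the least power of two with $R\ge3n^3$. A round has three parts.

I. Draw a forest $F$ by Lemma 3 and compute $v=w^F$ on $A^F$. Obtain $v'$ by keeping the $2^{d-1}-1$ entries of largest absolute value (all of them, if there are fewer) and replacing the others by zero. Put $\mu=\|v-v'\|$.

II. Call Reduce$(d-1,v',\tau+\mu)$. If $\tau+\mu=0$, return.

III. Draw a forest $F'$ of the present graph $H$. With $\varepsilon=2\tau+\mu/R$, let $z(x)$ be an integer nearest to $w^{F'}(x)/\varepsilon$. Call Refine$(z)$. If $\mu\le R\tau$, return; otherwise begin another round.

**CLAIM 2.** *Under (3), the procedure preserves $(*)$, and (4) holds when it returns. Every $z$ satisfies $\|z\|=O(n^6)$. At the end of a round that is not the last of its call, $[w]<\mu/n$.*

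*Proof.* Use induction on $d$. Since $w-v$ is trivial, $[s-v']\le\tau+\mu$, so the inner call satisfies (3). After it we have $[s]\le4n^2(\tau+\mu)$, which settles the case $\tau+\mu=0$.

Otherwise $\varepsilon>0$, and (2) and (3) give
$$\|w^{F'}\|\le n([s]+\tau)\le5n^3(\tau+\mu)\le5n^3R\varepsilon.$$
This bounds $z$. Also $[s-\varepsilon z]\le\tau+\varepsilon/2\le\varepsilon$, so Claim 1 applies. After Refine$(z)$,
$$[w]\le\varepsilon/2+\varepsilon n(n-1)<n^2\varepsilon.$$
If $\mu\le R\tau$, then $\varepsilon\le3\tau$, and (4) follows from (3). If $\mu>R\tau$, then $\varepsilon<3\mu/R\le\mu/n^3$, so $[w]<\mu/n$. □

To measure progress, fix a round of level $d$ and write $[\,\cdot\,]_0$ for the seminorm at its beginning. Let $D$ be the set of elements $x$ for which $X_1(x)$ or $X_2(x)$ shrinks to at most half its size during the round, the inner call included.

For the analysis only, choose a weighting $g_0$ that minimizes $[w-g_0]_0$ among those with at most $2^{d-3}/\rho$ nonzero entries. Let $D_0$ be its support. This choice is made before $F$ is drawn. Call the round *lucky* if $|D_0^F|<2^{d-1}$. By Lemma 3 and Markov's inequality, a round is lucky with probability at least $3/4$, whatever has happened before it.

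**CLAIM 3.** *If a round is not the last of its call, then $D\ne\emptyset$. If it is also lucky, then $|D|>2^{d-3}/\rho$.*

*Proof.* Let $g$ be any weighting that vanishes outside a set $Y$. We have $v=g^F+(w-g)^F$, so by (2) the entries of $v$ outside $Y^F$ have absolute value at most $n[w-g]_0$. By the choice of $v'$,
$$|Y^F|<2^{d-1}\quad\text{implies}\quad\mu\le n[w-g]_0.\tag{5}$$

By Claim 2, at the end of the round there is a trivial weighting $t$, given by some $\pi$, with $\|w-t\|<\mu/n$. Each old block contains at most one new block having more than half of its elements. Give the old block the $\pi$-value of that new block, or $0$ if there is none. These values define a weighting $t_0$ that was trivial at the beginning of the round and agrees with $t$ outside $D$. Thus $g=t-t_0$ vanishes outside $D$, and
$$[w-g]_0<\mu/n.$$

By (5) with $Y=D$, the set $D$ is not empty. If the round is lucky, (5) also gives $\mu/n\le[w-g_0]_0$. Then $[w-g]_0<[w-g_0]_0$, so $g$ has more than $2^{d-3}/\rho$ nonzero entries. □

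The algorithm consists of the call Reduce$(h,s,0)$, where $h=\lfloor\log n\rfloor+1$. By Claim 3, every round that is not the last of its call enlarges a chain, so all calls terminate. At the end $[s]=0$ by (4). Then $sp$ is constant on $Q_1\cap Q_2$, and by $(*)$ this polytope is exactly the set of optimal points. The integer routine finds an integer point in it.

## Complexity of the Procedure

The chains can grow at most $2n$ times, and the rounds of one level do not overlap in time. So each level has at most $2n$ rounds that are not last. The last rounds of level $d<h$ correspond to the rounds of level $d+1$. Hence there are always $O(n\log^2n)$ rounds, and the total work is polynomial.

Let $e_d$ be the expected number of rounds of level $d$, and put $e_{h+1}=1$. An element lies in $D$ in at most $2\log n$ rounds of a given level. By Claim 3, at most $16\rho n\log n/2^d$ rounds of level $d$ are lucky without being last. Therefore
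$$\tfrac34e_d\le e_{d+1}+16\rho n\log n/2^d.$$
Since $2^{h+1}\le4n$, downward induction gives
$$e_d\le64\rho n\log n/2^d.\tag{6}$$

Now count the real operations of one round, leaving out the inner call. With linear-time selection, part I takes $O(1+|A|+|A^F|)$ of them.

In part III the number $\varepsilon$ is never formed. The quotient to be rounded is
$$R\,w^{F'}(x)/(2R\tau+\mu).$$
Multiplication by $R$ takes $O(\log n)$ doublings. The quotient is $O(n^6)$ in absolute value, so binary long division rounds it with $O(\log n)$ doublings, subtractions and comparisons. This is needed only for $x\in A^{F'}$.

The set $A$ is fixed before either forest is drawn. By Lemma 3, the expected cost of the round, given its past, is $O(\rho2^d\log n)$. Multiplying by (6) and summing over the levels, we obtain an expected total of
$$O(\rho^2n\log^3n)=O\big(n\log^5n\,(\log\log n)^2\big).$$

*Remark.* Chance enters only through the choice of the forests. We do not know whether a deterministic algorithm can achieve a nearly linear count.

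**Rounding and Splitting Algorithm**

*Input:* Intersecting base polytopes $P_1,P_2$ and a real weighting $s$.

*Output:* Chains $\mathcal C_1,\mathcal C_2$ for which $Q_1\cap Q_2$ is the set of optimal points.

Put $\mathcal C_1=\mathcal C_2=\{\emptyset,S\}$ and call Reduce$(\lfloor\log n\rfloor+1,s,0)$. A call Reduce$(d,w,\tau)$ runs as follows.

*Step 1*

1.0. If $d=0$, return.

1.1. Draw $F$ and compute $v=w^F$.

1.2. Keep the $2^{d-1}-1$ entries of largest absolute value as $v'$. Put $\mu=\|v-v'\|$.

*Step 2*

2.0. Call Reduce$(d-1,v',\tau+\mu)$.

2.1. If $\tau+\mu=0$, return.

*Step 3*

3.0. Draw $F'$ and round $Rw^{F'}/(2R\tau+\mu)$ to an integer weighting $z$.

3.1. Split $z$ optimally for $Q_1,Q_2$, and cut the blocks at all gaps exceeding $n$.

3.2. If $\mu\le R\tau$, return. Otherwise go to 1.1.

The outcome may be stated as follows.

**THEOREM 1.** *Let $P_1,P_2$ be intersecting base polytopes of integer valued submodular functions on $n$ elements, given by value oracles, and let $s$ be a real weighting. A randomized algorithm that never errs finds an integer $s$-maximal point of $P_1\cap P_2$ with an expected number $O(n\log^6n)$ of real operations. Its other work is polynomial in $n$ and in the number of digits of the function values.*

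The number of real operations does not depend on the size of the function values. For example, the supply constraints of a transportation problem define one base polytope, and the demand constraints define another. So the bound holds for transportation problems on $n$ edges with real costs and arbitrary integer supplies and demands.

We next return to matroids and recover the splitting.

**THEOREM 2.** *Suppose that $M_1,M_2$ are given by independence oracles and have a common independent set of the given size $k$. A randomized algorithm that never errs finds a heaviest such set $I$, and weightings $s_1+s_2=s$ such that $I$ is $s_i$-maximal among the independent $k$-sets of $M_i$. It uses an expected number $O(n\log^6n)$ of real operations, and its other work is polynomial in $n$.*

*Proof.* Theorem 1 gives $I$ if we take $b_i=\min(r_i,k)$, where $r_i$ is the rank function of $M_i$.

Let $E_i$ be the set of pairs $(x,y)$ with $x\notin I$, $y\in I$ and $I-y+x\in\mathcal I_i$. By the greedy criterion [9, Lemma 1], the splittings we want are those with
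$$s_i(x)\le s_i(y)\qquad\text{for }(x,y)\in E_i,\ i=1,2.\tag{7}$$
At least one exists, since $I$ is optimal. Add a new element $o$ of weight $0$, and put all pairs $(o,x)$, $x\in S$, into $E_1$. The system (7) remains solvable, because $s_1(o)$ can be taken very small.

Let $\chi_x$ denote a unit vector. Write $\chi_a=\chi_x-\chi_y$ for $a=(x,y)$, and put $c=\sum_{x\in S}(\chi_x-\chi_o)$. Consider the problem of maximizing $sp$ subject to
$$p=c+\sum_{a\in E_1}\varphi_1(a)\chi_a=\sum_{a\in E_2}\varphi_2(a)\chi_a,\qquad\varphi_1,\varphi_2\ge0.\tag{8}$$
It has a feasible solution with $p=0$. Its dual is to minimize $s_1c$ over the splittings that satisfy (7). So both problems have optimal solutions.

In the variables $\varphi_i$, problem (8) is a transshipment problem with total supply $n$. A basic optimal solution therefore has $\varphi_i\le n$, and we may impose these bounds without changing the optimal value. Each of the two expressions for $p$ then ranges over the base polytope of a cut function, translated by $c$ in the first case. Theorem 1 gives an optimal integer $p$. Two integer flow computations give corresponding $\varphi_1,\varphi_2$.

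By complementary slackness, a dual optimum satisfies (7) with equality whenever $\varphi_i(x,y)>0$. These pairs connect $S+o$, since $c(X)\neq0$ for every nonempty proper subset $X$ of $S+o$. We may move a constant between $s_1$ and $s_2$ so that $s_1(o)=0$. The equalities along a spanning tree, together with $s_1+s_2=s$, then determine the dual optimum with $O(n)$ subtractions. □

## Lower Bounds

From here on, the algorithm may know the matroids completely, and only its real operations are counted. It starts with the numbers $s(x)$ and $0$. It may be randomized, but must never err.

A *task* is a list of nonempty families of subsets of $S$. To solve it is to name a heaviest member of each family. Its *tie space* at $s$ consists of the weightings $u$ such that, within each family, all $s$-maximal members have the same $u$-weight. The following is a counting argument of the kind used for circuit size.

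**LEMMA 4.** *Suppose that $2^m$ tasks on $S$, each taken at some weighting, have distinct tie spaces, where $1\le m\le n^2$. Then for one of the tasks there is a weighting on which every run of every algorithm that never errs performs $\Omega(m/\log n)$ real operations.*

*Proof.* Consider a task with weighting $s$ and tie space $V$. This is a rational subspace containing $s$. Move $s$ slightly within $V$, so that a rational linear form vanishes at $s$ only if it vanishes on all of $V$. The maximal members do not change.

Take a run on $s$. Every number computed is an integer linear form in the weights. Let $L$ be the subspace defined by the comparisons in which the two numbers were equal. Then $V\subseteq L$. Conversely, let $u\in L$. With the same random choices, the run is unchanged on $s\pm\delta u$ for small $\delta>0$. The sets it names are thus maximal for both weightings, which forces $u\in V$. Hence $V=L$.

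So $V$ is determined by the list of operations, with the comparisons marked as equal or unequal. Runs with at most $T$ operations yield at most $(2(n+T+1))^{2T}$ spaces. If every task has such a run, this number is at least $2^m$, and so $T=\Omega(m/\log n)$. □

In both applications we treat special values of $n$. The others are reached by adding loops.

**THEOREM 3.** *There are three matroids on $n$ elements, a number $k$ and a weighting such that every algorithm that finds a heaviest common independent $k$-set, and never errs, performs $\Omega(n^2/\log n)$ real operations.*

*Proof.* Let $S$ be the edge set of $2q$ disjoint four-cycles, so that $n=8q$, and let $k=4q$. The perfect matchings are the common bases of two partition matroids. Their incidence vectors are an injective affine image of $\{0,1\}^{2q}$.

For a $q\times q$ matrix $Z$ of zeros and ones, call a matching *admissible* if it corresponds to the zero vector or to a row of $(\mathrm{Id}\mid Z)$. Any two perfect matchings share at most $k-2$ elements. Therefore the $k$-subsets of $S$ other than the inadmissible matchings are the bases of a third matroid (a sparse paving matroid [15]).

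The common bases of the three matroids are the admissible matchings. The tie space at $s=0$ determines the row space of $(\mathrm{Id}\mid Z)$, and hence $Z$. Apply Lemma 4 with $m=q^2$. □

The last theorem shows that a nearly linear count cannot be reached by finding an optimal set of each size in turn. Its proof uses a graph with many unique paths, of the kind found in [5, 13].

**THEOREM 4.** *There are two matroids on $n$ elements and a weighting such that every algorithm that finds a heaviest common independent set of each possible size, and never errs, performs $\Omega(n^{7/6}/\log n)$ real operations.*

*Proof.* Take integer vectors $a\in[1,q^2]\times[1,q^3]$ and integers $r\in[1,q]$. Each pair $(a,r)$ defines a *line*, consisting of the points
$$(i,\ a+i(r,r^2)),\qquad i=0,\dots,q.$$
There are $N=q^6$ lines and $O(q^6)$ points. A pair of consecutive points, called a *segment*, determines its line. Choose one bit for each of the $q^7$ segments.

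We build an acyclic digraph. Every point has two copies, numbered $0$ and $1$. For each segment, draw arcs from both copies of its first point to the copy of its second point named by its bit. Add sources $\sigma_1,\dots,\sigma_{2N}$, sinks $t_1,\dots,t_{2N}$ and vertices $d_1,\dots,d_N$. For the $j$th line add the arcs
$$\sigma_{2j}\to t_{2j-1},\qquad\sigma_{2j-1}\to t_{2j},\qquad\sigma_{2j-1}\to d_j\to t_{2j-1}.$$
Also join $\sigma_{2j-1}$ to copy $0$ of the first point of the line, and join both copies of its last point to $t_{2j-1}$.

A path from $\sigma_{2j-1}$ to $t_{2j-1}$ that avoids $d_j$ makes $q$ steps $(r_i,r_i^2)$ with $\sum r_i=qr$ and $\sum r_i^2=qr^2$. These equations force $r_i=r$ for all $i$. So there is exactly one such path. Its set $U_j$ of $q+1$ inner vertices reveals all the bits of the $j$th line.

Let $W$ be the set of vertices other than sources. The ground set consists of the sources and of two elements $v^-,v^+$ for each $v\in W$, so $n=\Theta(q^6)$. In $M_2$, a set is independent if it contains no pair $\{v^-,v^+\}$. The matroid $M_1$ is transversal: a set is independent if its elements can be put in distinct places, where

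- $v^-$ may be put at $v$;
- a source may be put at any of its out-neighbors, and $v^+$ at any out-neighbor of $v$;
- each $t_i^+$ has a place of its own.

Consider a set made of some sources $\Sigma$, the elements $v^+$ for $v\in U$, and the elements $v^-$ for $v\in W-U$. It is independent in both matroids exactly when $\Sigma\cup U$ can be partitioned into paths that end at sinks.

Give cost $c=1$ to the copies of points, and put
$$c(d_j)=q+1,\qquad c(\sigma_i)=c(t_i)=i(q+2).$$
Choose distinct numbers $\lambda_v$, $v\in W$, all larger than twice the sum of the costs, and define
$$s(v^-)=\lambda_v,\qquad s(v^+)=\lambda_v-c(v),\qquad s(\sigma_i)=-c(\sigma_i).$$

For $k\le|W|$ the unique optimum consists of the $k$ heaviest elements $v^-$. Let $k=|W|+i$, where $1\le i\le2N$. The first $i$ sources can be linked to the first $i$ sinks by disjoint paths whose inner vertices cost at most $q+1$ in total. Since the $\lambda_v$ are large, an optimal set therefore meets every pair. It has exactly $i$ sources, and it minimizes $c(\Sigma\cup U)$.

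It must also use at least $i$ sinks. Any choice other than the first $i$ sources and the first $i$ sinks raises their cost by at least $q+2$. So precisely these are used, and they are linked by $i$ paths. For $2j\le i$, the paths $\sigma_{2j}\to t_{2j-1}$ and $\sigma_{2j-1}\to t_{2j}$ are forced. Thus the optimum is unique for even $i$. For $i=2j-1$ there are exactly two optima, one using $d_j$ and the other using $U_j$.

Write $\bar u(v)=u(v^-)-u(v^+)$. The tie space is given by the equations
$$\bar u(d_j)=\sum_{v\in U_j}\bar u(v),\qquad j=1,\dots,N.$$
Since $\bar u$ is unrestricted on the copies of points, this space determines every $U_j$, and hence all the bits. Lemma 4 with $m=q^7$ completes the proof. □

Applying Theorem 2 to each $k$ gives all the optimal sets with an expected number $O(n^2\log^6n)$ of real operations. We have not closed the gap between this bound and Theorem 4.
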